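\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\cR{{\mathcal R}}
\def\cA{{\mathcal A}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}
\def\Id{{\mathrm I}}

\begin{document}

\title{Optimal social distancing while waiting for a vaccine: a cotangent law for infections structured by time since infection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the shape of an optimally controlled epidemic during a long wait for a vaccine with known arrival date $T_1$. The setting is the undiscounted problem of d'Onofrio, Iannelli, Manfredi and Marinoschi, with a finite maximal time since infection. We assume that distancing can bring the reproduction number below one, and that its cost satisfies a strict convexity condition in the logarithm of the contact rate. Then, away from the ends of the waiting period, every optimal strategy has reproduction number $1-(2\pi\mu/T_1)\cot(\pi t/T_1)$, up to an error of explicit order, where $\mu$ is the mean generation time. The costs, the basic reproduction number and the initial incidence do not enter this expression. We also find the incidence, which is proportional to $\sin^{-2}(\pi t/T_1)$ at leading order, and the size of the second wave. These results hold under the low attack rate approximation, for any length of the vaccination period. They also hold for the nonlinear SIRS model when that length is bounded and the population is large, the other data being fixed.
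\end{abstract}

\section{Introduction}
During the first year of COVID-19, many governments tried to keep incidence low by social distancing until a vaccine became available. Such a policy can take quite different forms. One may hold the reproduction number at one, or keep it a fixed amount below one, or alternate between closure and release.

Exact results on optimal distancing mostly concern the SIR model in regimes where the depletion of susceptibles drives the answer. They include the optimality of a single lockdown for the final size \cite{BD,BL}, conditions for single-peaked policies \cite{KS}, and an explicit solution under a hospital capacity constraint \cite{MSW}. In the economic literature, reproduction numbers close to one have appeared in computed optimal policies \cite{FJS}, and the constraint $\cR\le1$ has been proposed as a policy rule \cite{Bu}.

A framework for the low incidence regime was introduced by d'Onofrio, Iannelli, Manfredi and Marinoschi \cite{DIMM}. Their model is structured by \emph{time since infection}, and distancing is the only instrument until a date $T_1$. It rests on the \emph{low attack rate} (LAR) hypothesis, which postulates that control keeps the reproduction number below or near one, so that infection removes a negligible share of the susceptibles. They prove that optimal controls exist and derive necessary conditions. For an exponential kernel, they extract partial information on the beginning and the end of an optimal strategy.

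In this work we ask whether the optimal strategy does what the LAR hypothesis postulates: \emph{how close to one does it keep the reproduction number, and on which side?} Suppose that distancing can bring the reproduction number below one, and that its cost satisfies condition \eqref{H} below. We prove that, for large $T_1$ and for $t$ away from $0$ and $T_1$, the optimal reproduction number and incidence obey
\[
\cR(t)\approx 1-\frac{2\pi\mu}{T_1}\cot\frac{\pi t}{T_1},\qquad
U(t)\approx\frac{\text{const}}{T_1^2\sin^2(\pi t/T_1)} ,
\]
with an explicit constant. So the planner suppresses the epidemic during the first half of the wait, with incidence falling at first like $t^{-2}$, and lets it return during the second half. The size of this second wave has a limit that does not depend on the cost of the vaccine. Under the LAR approximation the estimates are uniform in the length of the vaccination period. If that length is bounded and the population is large, we prove them for the nonlinear model too, so a low attack rate is then a consequence of optimality.

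This is a statement of turnpike type (see \cite{TZ2} for a survey). The classical theory gives exponential convergence to a hyperbolic steady state \cite{TZ1}. Algebraic estimates are known for systems with monotone coordinates \cite{Tr} and for some linear oscillating systems \cite{ZT}. These results do not cover our problem, in which the state and the dual variable tend to zero and infinity respectively. We show instead that the nonlocal optimality system reduces, at leading order, to Liouville's equation $y''=\text{const}\cdot e^y$ for $y=\log U$. To our knowledge the resulting law is new. Three ideas are borrowed: the use of a storage function \cite{Wi,TZ2}, Jensen's inequality for the logarithm of a renewal equation \cite{CGP}, and the reduction of a nonlocal equation to its neutral modes, as in \cite{FS}.

Sections \ref{model} and \ref{problem} present the model and the control problem. Section \ref{bounds} gives bounds independent of the horizon, and Section \ref{conditions} analyses the optimality conditions. The main theorems are proved in Section \ref{shape}. An example and some remarks follow, including a proof that the condition on the cost cannot be dropped.

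\section{The epidemiological model}\label{model}
Let $N$ be the population size and let $S(t)$, $R(t)$ be the numbers of susceptible and removed individuals. Let $Y(x,t)$ be the density of infected individuals with time since infection $x\in[0,\ell]$, where $\ell<\infty$. The model of \cite{DIMM} is
\begin{equation}\label{sirs}
\left\{\begin{aligned}
&S'=-U-Nv+\delta R,\qquad R'=\int_0^\ell\gamma Y\,dx+Nv-\delta R,\\
&(\partial_t+\partial_x)Y=-\gamma Y,\qquad Y(0,t)=U(t):=c(t)\frac{S(t)}N\int_0^\ell\beta_0Y\,dx .
\end{aligned}\right.
\end{equation}
Here $c(t)$ is the contact rate, $v(t)$ the vaccination rate per head, $\delta>0$ the waning rate, $\beta_0(x)\ge0$ the infectiousness and $\gamma(x)\ge0$ the removal rate. As in \cite{DIMM}, both $\beta_0$ and $\Gamma(x)=\exp(-\int_0^x\gamma)$ are Lipschitz on $[0,\ell]$, with $\Gamma>0$ on $[0,\ell)$ and $\Gamma(\ell)=0$. We extend them by zero and put
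\[
c_1=\Big(\int_0^\ell\beta_0\Gamma\,dx\Big)^{-1},\qquad g=c_1\beta_0\Gamma .
\]
Thus $c_1$ is the critical contact rate and $g$ is the density of the generation time. Its mean and variance are denoted by $\mu$ and $\sigma^2$. We fix $0<x_1<x_2<\ell$ such that $g>0$ on $[x_1,x_2]$.

The probability of not being susceptible at time $x\ge0$ after infection is
\[
B(x)=\Gamma(x)+\int_0^xe^{-\delta(x-r)}\gamma(r)\Gamma(r)\,dr .
\]
We set $B=0$ for $x<0$. On $[0,\infty)$ the function $B$ is nonincreasing, and
\begin{equation}\label{B}
B(x)=B(\ell)e^{-\delta(x-\ell)}\quad(x\ge\ell),\qquad \bar B:=\int_0^\infty B\,dx=\int_0^\ell\Gamma\,dx+\frac1\delta .
\end{equation}

\subsection{The three periods and the state system}
In Period 0, which ends at $t=0$, the epidemic grows freely with the normal contact rate $c_0>c_1$ and the stable age distribution. We represent it by the history
\[
U(t)=U_0e^{\alpha t}\quad(t<0),\qquad \cR_0\int_0^\ell g(x)e^{-\alpha x}dx=1,\qquad \cR_0=\frac{c_0}{c_1},
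\]
with $U_0>0$. Accordingly $Y(x,0)=U(-x)\Gamma(x)$ and $R(0)=((B-\Gamma)*U)(0)$, and everybody else is susceptible. In Period 1, the interval $[0,T_1]$, only distancing is available. In Period 2, the interval $[T_1,T]$, vaccination is available as well.

With $s=S/N$ and $\eps=1/N$, integration of \eqref{sirs} gives
\begin{equation}\label{state}
\left\{\begin{aligned}
&U=\cR Z,\qquad Z=g*U,\qquad \cR=cs/c_1,\\
&s(t)=1-\int_0^te^{-\delta(t-r)}v(r)\,dr-\eps\,(B*U)(t),
\end{aligned}\right.
\end{equation}
where $\cR(t)$ is the effective reproduction number. The LAR model of \cite{DIMM} is \eqref{state} with $\eps=0$.

\section{The optimal control problem}\label{problem}
The planner minimizes
\[
\Phi(c,v)=\int_0^T\Big(A_0U+A_1Q(c)+A_{21}v+\frac{A_{22}}2v^2\Big)dt ,
\]
with positive weights, over measurable controls such that
\[
c_-\le c\le c_0,\qquad 0\le v\le\delta,\qquad v=0\ \text{on }[0,T_1),\qquad s\ge0 .
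\]
The last constraint is automatic if $\eps=0$ or $v=0$. The cost $Q\in C^1([c_-,c_0])$ is strictly convex and decreasing, with $Q(c_0)=0$. We assume
\begin{equation}\label{c1}
0<c_-<c_1<c_0 .
\end{equation}
For $\eps=0$ an optimal pair exists by \cite[Theorem 2]{DIMM}. The same weak-$*$ compactness proof applies for $\eps>0$, because $0\le s\le1$ makes $s$ and $Z$ bounded and equi-Lipschitz on $[0,T]$. We do not need uniqueness.

Put $u=\log(c/c_1)$ and
\[
f(u)=A_1Q(c_1e^u),\quad \lambda=-f'(0)>0,\quad \varphi(u)=f(u)-f(0)+\lambda u .
\]
Our additional assumption on the cost is
\begin{equation}\label{H}
f\in C^3\text{ near }0,\qquad \kappa:=f''(0)>0,\qquad \varphi(u)>0\ \text{for all admissible }u\ne0 .
\end{equation}
It implies that $\varphi(u)$ lies between two positive multiples of $u^2$. Two families of costs are proposed in \cite{DIMM}. The family $Q_0(c^{-\nu}-c_0^{-\nu})$, $\nu>0$, always satisfies \eqref{H}. The family $Q_0(c_0-c)^\nu$, $\nu>1$, satisfies it when $c_-\ge c_0/\nu$. Our results involve the constants
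\begin{equation}\label{MA}
M=\kappa\mu^2+\lambda\sigma^2,\qquad A=A_0-\eps\lambda\bar B .
\end{equation}

We treat two regimes together:
\begin{itemize}
\item[] (LAR)\quad $\eps=0$, and $T\ge T_1$ is arbitrary;
\item[] (SIRS)\quad $0<\eps\le\eps_0$, and $0\le T-T_1\le T_2$ for a fixed $T_2$.
\end{itemize}
The number $\eps_0>0$ depends on $T_2$ and on the fixed data. It will be decreased finitely many times, and we take it so small that $s(0)\ge1/2$ and $A\ge A_0/2$.

Throughout, $T_1$ is large. The constants $C$ and $D$, and those implied by $O(\cdot)$ and $\asymp$, are independent of $t$, $T_1$, $T$, $\eps$ and the controls. We write
\[
y=\log U,\qquad d(t)=\min(t,T_1-t).
\]

\section{Bounds independent of the horizon}\label{bounds}
We begin with an inequality of Harnack type.

\begin{lemma}\label{harnack}
Every admissible pair satisfies $s\ge1/C$ on $[0,T_1]$ and
\begin{equation}\label{har}
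|y(t)-y(r)|\le C(1+|t-r|),\qquad t,r\le T_1 .
\end{equation}
If $s\ge1/C$ on $[0,T]$, then \eqref{har} holds for $t,r\le T$.
\end{lemma}
\begin{proof}
Let $i=\eps\Gamma*U$ be the infected fraction and let $b=c_0\|\beta_0\|_\infty$. On $[0,T_1]$,
\[
s'=-\eps U+\delta(1-s-i),\qquad 1-s-i\ge0,\qquad \eps U\le bs .
\]
Hence $s'\ge-bs$. For $t\ge\ell$ this gives $i(t)\le b\ell e^{b\ell}s(t)$, and so $s'\ge\delta-Cs$. The lower bound on $s$ follows.

Thus $U\asymp g*U$ on $(-\infty,T_1]$. Choose $n$ and $L\ge1$ such that the convolution power $g^{*n}$ has a positive lower bound on $[L,L+\ell]$. The function $F(t)=\int_{t-\ell}^tU$ satisfies $U\le CF$, $F'\le CF$ and $F(t-L)\le CU(t)$. For $|t-r|\le1$ we obtain $U(r)\le CF(r)\le CF(t-L)\le CU(t)$, which gives \eqref{har}. The last assertion has the same proof.
\end{proof}

Next we rewrite the cost of Period 1. Let $G(x)=\int_x^\ell g$ and define
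\[
m(t)=\int_0^\ell G(x)y(t-x)\,dx,\qquad J=\log(g*e^y)-g*y,\qquad E=\varphi(u)+\lambda J+A_0U .
\]
Jensen's inequality gives $J\ge0$, and \eqref{har} gives $m=\mu y+O(1)$. By \eqref{state},
\begin{equation}\label{mprime}
m'=y-g*y=u+\log s+J .
\end{equation}
Therefore, for $0\le t_1\le t_2\le T_1$,
\begin{equation}\label{rot}
\int_{t_1}^{t_2}\big(A_0U+f(u)\big)dt=f(0)(t_2-t_1)-\lambda\big[m\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}(E+\lambda\log s)\,dt .
\end{equation}
If $y$ varies by at most $w\le C$ on $[t-\ell,t]$, then at time $t$
\begin{equation}\label{small}
|u|\le w+|\log s|,\qquad J\le Cw^2,\qquad 0\le E-A_0U\le C(w^2+\log^2s).
\end{equation}

We shall build competitors by prescribing their incidence. A positive function $\tilde U$ with the given history is produced on $[0,T_1]$ by the contact rate $c_1\tilde U/(\tilde s\,g*\tilde U)$, where $\tilde s=1-\eps B*\tilde U$. We only have to check that this rate lies in $[c_-,c_0]$. From now on, quantities without a tilde refer to an arbitrary optimal pair.

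\begin{proposition}\label{apriori}
Assume \eqref{c1} and \eqref{H}. In both regimes,
\begin{gather}
\int_0^{T_1}E\,dt+\int_0^TU\,dt+|y(0)|+|y(T_1)|\le C,\label{energy}\\
|y(t)-y(r)|\le C\big(1+|t-r|^{1/2}\big),\qquad t,r\in[0,T_1].\label{sub}
\end{gather}
\end{proposition}
\begin{proof}
Fix $a\in(c_-/c_1,1)$ and put $\tilde U=aU_0(1+d/L)^{-2}$ on $[0,T_1]$. For $L=\infty$ we have
\[
a\le\frac{\tilde U}{g*\tilde U}\le\frac a{\int g(x)\min(a,e^{-\alpha x})dx}<\cR_0 ,
\]
because $\min(a,e^{-\alpha x})>ae^{-\alpha x}$ for $x>0$. A finite $L$ changes this ratio by a factor $1+O(1/L)$, and $\tilde s=1-O(\eps)$. So $\tilde U$ is admissible for a fixed large $L$ and small $\eps_0$. By \eqref{rot} and \eqref{small}, its cost in Period 1 is at most $f(0)T_1+C$.

Let $\Phi_2$ denote the cost of Period 2 and let $m_1=m(T_1)$. We claim that the competitor can be continued so that
\begin{equation}\label{cont}
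\tilde\Phi_2\le\Phi_2-\frac{A_0}2\int_{T_1}^TU\,dt+C\big(1+|m_1|^{1/2}\big).
\end{equation}
In regime (SIRS) the controls $(c_0,0)$ give $\tilde\Phi_2\le C$, which suffices.

In regime (LAR), first apply $(c_-,\delta)$. Then $\tilde\cR(T_1+t)=(c_-/c_1)e^{-\delta t}$. If this is done forever, the suprema $\bar U_j$ of $\tilde U$ on $[T_1+j\ell,\infty)$ satisfy $\bar U_{-1}\le U_0$ and $\bar U_j\le e^{-\delta\ell j}\bar U_{j-1}$. Hence $\bar U_j\le U_0e^{-\delta\ell j(j+1)/2}$. By \eqref{har}, there is then $\tau\le C(1+|m_1|^{1/2})$ such that
\begin{equation}\label{half}
\tilde U(t+\tau)\le\tfrac12U(t)
\end{equation}
for $t\in[T_1-\ell,T_1]$. From time $T_1+\tau$ on, apply the optimal controls with delay $\tau$. Then $\tilde s(t+\tau)\le s(t)$, and by positivity of the renewal equation \eqref{half} persists up to $t=T$. The inserted campaign costs at most $C\tau$, and stopping at time $T$ can only lower the cost. This proves \eqref{cont}.

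By Lemma \ref{harnack}, $\int_0^{T_1}|\log s|\le C\eps(1+\int_0^{T_1}U)$. For small $\eps_0$, optimality, \eqref{rot} and \eqref{cont} now give
\[
-\lambda m_1+\frac12\int_0^{T_1}E\,dt+\frac{A_0}2\int_{T_1}^TU\,dt\le C\big(1+|m_1|^{1/2}\big).
\]
This bounds $m_1$ from below. It also bounds $m_1$ from above, since $\int_0^{T_1}E\ge e^{m_1/\mu}/C$ by \eqref{har}. Together with \eqref{har} this gives \eqref{energy}. Finally, $u$ is bounded in $L^2(0,T_1)$, while $J$ and $\log s$ are bounded in $L^1(0,T_1)$. Integration of \eqref{mprime} yields \eqref{sub}.
\end{proof}

We record three consequences. First, $U\le C$ on $[0,T]$, since $U(t)\le C\int_{t-\ell}^tU$. Second, \eqref{B} and \eqref{sub} give $B*U\le CU$ on $[0,T_1]$. Hence, for small $\eps_0$,
\begin{equation}\label{logs}
|\log s|\le C\eps U,\qquad E+\lambda\log s\ge E/2\qquad\text{on }[0,T_1].
\end{equation}
Third, in regime (SIRS) we have $s\ge e^{-\delta T_2}-C\eps\ge1/C$ on $[0,T]$. So the constraint $s\ge0$ is inactive, and in this regime \eqref{har} holds up to $T$.

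\section{Optimality conditions and slow variation}\label{conditions}
Let $W$ be the solution on $[0,T]$ of the backward linear Volterra equation
\begin{equation}\label{dual}
W(t)=\cA(t)U(t)+\int_t^TH(t,r)\,dr,
\end{equation}
where
\[
H(t,r)=g(r-t)\frac{U(t)}{Z(r)}W(r),\qquad \cA(t)=A_0-\eps\int_t^TB(r-t)\frac{W(r)}{s(r)}\,dr .
\]
For $\eps=0$ we have $W=qU$, where $q$ is the dual variable of \cite{DIMM}. We set $W$ and $W/s$ equal to zero after $T$. Let $\cL$ be the inverse of $A_1Q'$, extended continuously to $\mathbb R$ by the constants $c_-$ and $c_0$.

\begin{proposition}\label{necessary}
Under the assumptions of Proposition \ref{apriori}, after a change on a null set, $c=\cL(-W/c)$. In particular $W=-f'(u)$ wherever $c_-<c<c_0$. Moreover
\begin{equation}\label{flux}
P(t):=\int_{t-\ell}^t\int_t^TH(t',r)\,dr\,dt'=\int_t^T\cA U\,dr .
\end{equation}
We have $A_0/2\le\cA\le A_0$ and $\cA=A_0+O(\eps)$. Also $0\le W\le C$ on $[0,T_1-2\ell]$, and on all of $[0,T]$ in regime (SIRS). On $[0,T_1-4\ell]$, the function $y$ has a modulus of continuity independent of $T_1$, $T$, $\eps$ and the optimal pair.
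\end{proposition}
\begin{proof}
A variation $\dot u$ of $u$, with $v$ fixed, produces a variation $\dot y$ that vanishes for $t<0$ and solves
\[
\dot y=\dot u+\frac{g*(U\dot y)}Z-\eps\frac{B*(U\dot y)}s .
\]
Multiplying by $W$ and using \eqref{dual}, we get $\int_0^TA_0U\dot y=\int_0^TW\dot u$. So $\int_0^T(W+f'(u))\dot u\ge0$ for all feasible directions. Since $f'(u)=A_1cQ'(c)$, this means $c=\cL(-W/c)$ almost everywhere. To obtain \eqref{flux}, integrate \eqref{dual} over $[t,T]$ and use $\int_{-\infty}^rH(t',r)dt'=W(r)$.

Suppose that $\cA\ge A_0/2$ on an interval $[t_1,T]$. On this interval $W\ge0$ by \eqref{dual}, so $\cA\le A_0$, and $P\le C$ by \eqref{energy}. Wherever \eqref{har} is available, the definition of $P$ and \eqref{dual} give
\[
G(x_1)\int_t^{t+x_1}W\,dr\le CP(t),\qquad W(t)\le C+C\int_t^{t+\ell}W\,dr .
\]
In regime (LAR) we have $\cA=A_0$, and these inequalities bound $W$ on $[0,T_1-2\ell]$. In regime (SIRS) they bound $W$ on $[t_1,T]$. There $\cA\ge A_0-C\eps\ge3A_0/4$ for small $\eps_0$. Since $\cA$ is continuous and $\cA(T)=A_0$, we can take $t_1=0$.

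Finally,
\[
\frac{W(t)}{c(t)}=\frac{s(t)}{c_1}\Big(\cA(t)Z(t)+\int_t^Tg(r-t)\frac{Z(t)}{Z(r)}W(r)\,dr\Big).
\]
The right side is continuous, and it is not affected by changing $c$ on a null set. The kernels $g$ and $B$ have bounded variation. By \eqref{har} and the bounds above, $\log Z$, $\log s$, $\cA$ and then $W/c$ are uniformly Lipschitz on $[0,T_1-4\ell]$. The last assertion follows, because $\cL$ is uniformly continuous and $y=u+\log s+\log Z$.
\end{proof}

The bound \eqref{energy} still allows isolated bursts in the middle of Period 1. We now exclude them. Put
\[
\omega(t)=\sup_{|x|\le\ell}|y(t+x)-y(t)| .
\]

\begin{proposition}\label{flat}
Under the same assumptions, for every $\chi>0$ there is $D$ such that $\omega(t)+U(t)\le\chi$ whenever $d(t)\ge D$.
\end{proposition}
\begin{proof}
We first prove a local statement. Fix $L\ge\ell$. Along any sequence of optimal pairs and times with $d(t)\ge L+5\ell$,
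\begin{equation}\label{local}
\int_{t-L}^{t+L+\ell}E\,dr\to0\quad\Longrightarrow\quad U(t)+\sup_{|x|\le L}|y(t+x)-y(t)|\to0 .
\end{equation}
The convergence of $U(t)$ follows from \eqref{har}. By Proposition \ref{necessary}, the functions $y(t+\cdot)-y(t)$ are precompact in $C([-L-\ell,L+\ell])$. Any limit has $J(r)=0$ for $r\in[-L,L+\ell]$. By the equality case of Jensen's inequality, it is constant on each interval $[r-x_2,r-x_1]$. Hence it vanishes on $[-L,L]$, which proves \eqref{local}.

Now let $n$ be large. We write $o(1)$ for quantities that tend to zero as $n\to\infty$, uniformly for $T_1$ above a threshold depending on $n$. By \eqref{energy} there are $t_1\in[n,n^2]$ and $t_2\in[T_1-n^2,T_1-n]$ with $\int_{t_i-n}^{t_i+n}E\le C/n$. By \eqref{local}, $U(t_i)=o(1)$, and $y(t_i+\cdot)-y(t_i)=o(1)$ on bounded sets. Define $\hat U$ on $[t_1,t_2]$ by
\[
\hat U(t)^{-1/2}=\min_{i=1,2}\big\{U(t_i)^{-1/2}+|t-t_i|\big\}.
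\]
Since $|y(t_i)|\le Cn$ by Proposition \ref{apriori}, we have $\hat U(t_i)=U(t_i)$ for $T_1$ large in terms of $n$. Moreover
\[
|(\log\hat U)'|\le2\hat U^{1/2}=o(1),\qquad \int_{t_1}^{t_2}\hat U\,dt\le U(t_1)^{1/2}+U(t_2)^{1/2}=o(1).
\]

The integrals of $e^{-\delta(t_2-t)}U$ and $e^{-\delta(t_2-t)}\hat U$ over $[t_1,t_2]$ both equal $U(t_2)(1/\delta+o(1))$. For the first one we use \eqref{sub} and dominated convergence. We can therefore make them equal by multiplying $\hat U$ on $(t_2-1,t_2)$ by a constant $1+o(1)$. Let $\tilde U$ be the resulting function on $[t_1,t_2]$, and let $\tilde U=U$ elsewhere.

By \eqref{B}, we have $B*\tilde U=B*U$ after $t_2+\ell$, and clearly also $g*\tilde U=g*U$. So $\tilde U$ is produced by controls that agree with the optimal ones outside $[t_1,t_2+\ell]$. On this interval
\[
(B*\tilde U)(t)\le CU(t_1)e^{-\delta(t-t_1)}+\int_{t_1}^tB(t-r)\tilde U(r)\,dr ,
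\]
which is $o(1)$ both uniformly and in $L^1$. By \eqref{small}, $\tilde u=o(1)$ there, so the competitor is admissible, and $\int_{t_1}^{t_2+\ell}\tilde E=o(1)$.

The functions $m$ and $\tilde m$ agree at $t_1$ and at $t_2+\ell$. Optimality, \eqref{rot} and \eqref{logs} therefore give $\int_{t_1}^{t_2+\ell}E=o(1)$. We conclude by \eqref{local} with $L=\ell$, fixing first $n$ and then $D$. The threshold on $T_1$ is met for large $D$, because $T_1\ge2d(t)$.
\end{proof}

\section{The shape of the optimal epidemic}\label{shape}
In the next proposition it is convenient to replace $y$ by $0$ outside $[0,T_1]$. The symbols $\omega$ and $U=e^y$ in error terms then refer to this extension, while $W$, $P$, $\cA$, $s$ and $\cR$ keep their meaning. By Proposition \ref{apriori}, inequality \eqref{sub} now holds on $\mathbb R$, and for every $D$
\begin{equation}\label{edge}
U(t)\ge1/C_D\qquad\text{for all real $t$ with }d(t)\le D .
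\end{equation}
So, for a bounded quantity, an estimate whose error term contains $U$ needs to be checked only where $d\ge D$. Define the smoothed logarithmic incidence and its slope by
\[
\bar y=\tfrac12e^{-|\cdot|}*y,\qquad p=\bar y' .
\]
We show that the slope $p$ governs the whole optimality system.

\begin{proposition}\label{reduction}
Assume \eqref{c1} and \eqref{H}. In both regimes, $p$ is bounded and tends uniformly to zero as $d\to\infty$. On $[0,T_1]$,
\begin{gather}
\omega=O(|p|+U),\qquad \cA=A+O(|p|+U),\qquad y=\bar y+O(p^2+U),\label{red1}\\
\cR=1+\mu p+O(p^2+U),\qquad P=\lambda\mu-Mp+O(p^2+U).\label{red2}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Step 1: linearization.} Let $d(t)$ be large and let $t-\ell\le t'\le t\le r\le t+\ell$. In this step all error terms are evaluated at $t$. By \eqref{mprime}, \eqref{small} and \eqref{logs},
\[
u(r)=(y-g*y)(r)+O(\omega^2+U).
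\]
This is small by Proposition \ref{flat}, so $W(r)=-f'(u(r))=\lambda-\kappa u(r)+O(u(r)^2)$. Since $\log Z=g*y+J$, we obtain
\begin{equation}\label{Hexp}
H(t',r)=g(r-t')\Big[\lambda-\kappa(y-g*y)(r)+\lambda\big(y(t')-g*y(r)\big)+O(\omega^2+U)\Big].
\end{equation}
Let $\Id$ be the Dirac mass at $0$ and let $\check g(x)=g(-x)$. Substitution in \eqref{dual} gives
\begin{equation}\label{Lam}
\Lambda*y=O(\omega^2+U),\qquad \Lambda=\kappa(\Id-\check g)*(\Id-g)+\lambda(\Id-\check g*g).
\end{equation}
The measure $\Lambda$ is even, has total mass zero and is supported in $[-\ell,\ell]$. In particular $\Lambda*y$ is bounded, so by \eqref{edge} the estimate \eqref{Lam} holds on all of $\mathbb R$.

\emph{Step 2: inversion.} The Fourier transform
\[
\hat\Lambda(\xi)=\kappa|1-\hat g(\xi)|^2+\lambda\big(1-|\hat g(\xi)|^2\big)
\]
is positive for real $\xi\ne0$, and equals $M\xi^2+O(\xi^4)$ near $0$. Write $\Lambda=-\Psi''$ with $\Psi$ continuous and compactly supported, and put $\Theta=\Lambda+\Psi$. Then $\Theta-(\kappa+\lambda)\Id$ is a bounded function with compact support. The entire function $\hat\Theta=(1+\xi^{-2})\hat\Lambda$ has no real zeros and tends to $\kappa+\lambda$ at infinity in every horizontal strip. It is therefore bounded away from zero in a strip $|\operatorname{Im}\xi|\le4\eta$, where we take $0<\eta<\delta$.

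In this strip $1/\hat\Theta-1/(\kappa+\lambda)$ is analytic and uniformly square integrable on horizontal lines. By the Paley--Wiener theorem for strips \cite[Chapter I]{PW}, it is the transform of a function $h$ with $e^{3\eta|t|}h\in L^2$. Thus $\Theta$ has the convolution inverse $(\kappa+\lambda)^{-1}\Id+h$, with $e^{2\eta|t|}h\in L^1$.

Since $\bar y-\bar y''=y$, we have $\Theta*\bar y''=-\Lambda*y$. Put $\Omega(t)=\sup_re^{-\eta|t-r|}\omega(r)$. By this definition and by \eqref{sub},
\begin{equation}\label{slow}
\omega(r)\le\Omega(r)\le e^{\eta|t-r|}\Omega(t),\qquad U(r)\le Ce^{\eta|t-r|}U(t).
\end{equation}
Inverting $\Theta$ in \eqref{Lam}, and then using Taylor's formula, we get
\begin{equation}\label{taylor}
\begin{gathered}
p'=\bar y-y=O(\Omega^2+U),\\
y(t+x)-y(t)=xp(t)+O\big(\Omega(t)^2+U(t)\big),\qquad|x|\le\ell .
\end{gathered}
\end{equation}

\emph{Step 3: absorption.} The function $\Omega$ is bounded, and it tends uniformly to zero as $d\to\infty$ by Proposition \ref{flat}. By \eqref{taylor} the same is true of $p$. Together with \eqref{edge}, this gives $\Omega^2+U\le\chi\Omega+C_\chi U$ on $\mathbb R$, for every $\chi>0$. Apply \eqref{taylor} at $r$, integrate $p'$ from $t$ to $r$, and use \eqref{slow}. The result is
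\[
\omega(r)\le\ell|p(t)|+Ce^{\eta|t-r|}\big(\chi\Omega(t)+C_\chi U(t)\big),
\]
with $C$ independent of $\chi$. Multiply by $e^{-\eta|t-r|}$, take the supremum over $r$ and choose $\chi=1/(2C)$. We obtain $\Omega\le C(|p|+U)$.

\emph{Step 4: conclusion.} The errors in \eqref{taylor} are now $O(p^2+U)$. This gives the estimates for $\omega$, for $y-\bar y$ and for $\cR=e^y/(g*e^y)$. Insert \eqref{taylor} in \eqref{Hexp} and then in the definition of $P$. With $x=r-t'$, we find
\[
P=\int_0^\ell xg(x)\big[\lambda-\kappa\mu p+\lambda(\mu-x)p\big]dx+O(p^2+U)=\lambda\mu-Mp+O(p^2+U).
\]
In regime (LAR), $\cA=A$. In regime (SIRS), $W/s$ is bounded, so Step 1 and \eqref{edge} give $W/s=\lambda+O(\omega+U)$ on $[0,\infty)$. Integrating against $B$, with \eqref{slow} and $\eta<\delta$, gives the estimate for $\cA$.
\end{proof}

We can now prove the main result. In its statement $U$ is again the incidence on all of $[0,T]$.

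\begin{theorem}\label{main}
Assume \eqref{c1} and \eqref{H}, and let $M$ and $A$ be given by \eqref{MA}. In regime (LAR), and in regime (SIRS) with $\eps_0$ small enough, the following holds for all large $T_1$. For every optimal pair and all $t$ with $d=\min(t,T_1-t)\ge2$,
\begin{align}
\cR(t)&=1-\frac{2\pi\mu}{T_1}\cot\frac{\pi t}{T_1}+O\Big(\frac{\log d}{d^2}\Big),\label{cot}\\
U(t)&=\frac{2\pi^2M}{A\,T_1^2\sin^2(\pi t/T_1)}\Big(1+O\Big(\frac{\log d}d\Big)\Big).\label{sin}
\end{align}
The total incidence $\int_0^TU\,dt$ is bounded independently of $T_1$, $T$ and $\eps$, and
\begin{equation}\label{wave}
\int_{T_1/2}^TU\,dt=\frac{\lambda\mu}{A_0}+O\Big(\eps+\frac{\log T_1}{T_1^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\zeta=Ae^{\bar y}/M$, so that $\zeta\asymp U$ on $[0,T_1]$. Let $t_0$ minimize $\zeta$ on this interval and write $\zeta(t_0)=2k^2$ with $k>0$. By \eqref{energy}, $k^2\le C/T_1$. By \eqref{edge} the point $t_0$ is interior, so $p(t_0)=0$. Define
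\[
X(t)=\frac{P(t_0)-P(t)}M .
\]
From \eqref{red2} and $\zeta(t_0)\le\zeta$ we get $X=p+O(p^2+\zeta)$. Since $p$ is small where $d$ is large, and \eqref{edge} applies elsewhere, we also have $p=X+O(X^2+\zeta)$.

The exact identity \eqref{flux} gives $X'=\cA U/M\asymp\zeta$. Using \eqref{red1} and $\zeta'=p\zeta$, we obtain the planar system
\begin{equation}\label{planar}
X'=\zeta\big(1+O(|X|+\zeta)\big),\qquad \zeta'=\zeta\big(X+O(X^2+\zeta)\big).
\end{equation}
The function $X$ is bounded and strictly increasing, so we may take it as the independent variable. Then $d\zeta/dX=X+O(X^2+\zeta)$, with $\zeta=2k^2$ at $X=0$. Put $\rho=(k^2+X^2/4)^{1/2}$. Gronwall's lemma gives $\zeta\le C\rho^2$, and one more integration gives
\begin{equation}\label{ric}
\zeta=2\rho^2\big(1+O(\rho)\big),\qquad X'=2\rho^2\big(1+O(\rho)\big).
\end{equation}
Where $d$ is large, $\rho$ is small. Where $d$ is bounded, $\rho\asymp1$ and $X'\asymp1$ by \eqref{edge}. Hence $X'\asymp\rho^2$ on all of $[0,T_1]$.

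Write $X=-2k\cot k\psi$ with $0<\psi<\pi/k$. Then $\rho=k/\sin k\psi$, and
\[
\psi'=\frac{X'}{2\rho^2}=1+O(\rho),\qquad \psi'\asymp1,\qquad \frac1\rho\asymp\min\Big(\psi,\frac\pi k-\psi\Big).
\]
At both endpoints $\rho\asymp1$, and $X(0)<0<X(T_1)$. Thus $\psi(0)\asymp1$ and $\pi/k-\psi(T_1)\asymp1$. Since $\psi'\asymp1$, it follows that $\rho\asymp1/(1+d)$. We now integrate $\psi'=1+O(1/(1+d))$ from each end. For $d\ge2$ this gives
\[
\psi=t+O(\log d)\quad(t\le T_1/2),\qquad \frac\pi k-\psi=T_1-t+O(\log d)\quad(t\ge T_1/2).
\]
Adding these relations at $t=T_1/2$ gives $\pi/k=T_1+O(\log T_1)$.

So $k\psi=(\pi t/T_1)(1+O(d^{-1}\log d))$ on the first half of the period, and the symmetric relation holds on the second half. Consequently
\begin{equation}\label{rhoX}
\rho=\frac{\pi\big(1+O(d^{-1}\log d)\big)}{T_1\sin(\pi t/T_1)},\qquad
X=-\frac{2\pi}{T_1}\cot\frac{\pi t}{T_1}+O\Big(\frac{\log d}{d^2}\Big).
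\end{equation}
By Proposition \ref{reduction} and \eqref{ric},
\[
U=\frac{2M}A\rho^2\big(1+O(\rho)\big),\quad \cR=1+\mu X+O(\rho^2),\quad P=\lambda\mu-MX+O(\rho^2).
\]
The first two relations give \eqref{sin} and \eqref{cot}. The third, taken at $T_1/2$, gives \eqref{wave} through \eqref{flux}, \eqref{energy} and $\cA=A_0+O(\eps)$. The bound on the total incidence is part of \eqref{energy}.
\end{proof}

In particular, there is $D$ such that
\[
\cR<1\ \text{ on }\Big[D,\frac{T_1}2-D\log T_1\Big],\qquad \cR>1\ \text{ on }\Big[\frac{T_1}2+D\log T_1,\,T_1-D\Big].
\]
The theorem also determines the cost of a delay in the arrival of the vaccine.

\begin{theorem}\label{value}
Assume \eqref{c1} and \eqref{H}, let $\eps=0$, and keep $T-T_1$ fixed. There is a constant $\Phi_\infty$ such that the optimal cost satisfies, as $T_1\to\infty$,
\[
\Phi^*(T_1)=A_1Q(c_1)\,T_1+\Phi_\infty-\frac{2\pi^2M}{T_1}+O\Big(\frac{\log T_1}{T_1^2}\Big).
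\]
\end{theorem}
\begin{proof}
Let $t_*=T_1/2$ and $|\tau|\le1$. Put $\tilde U(t)=U(t)$ for $t\le t_*$ and $\tilde U(t)=U(t-\tau)$ for $t>t_*$. By \eqref{red1} and \eqref{rhoX}, $y$ varies by $O(T_1^{-2}\log T_1)$ within any bounded distance of $t_*$. So $\tilde U$ is admissible for the arrival date $T_1+\tau$. Its controls are the original ones before $t_*$, and their translates after $t_*+\ell$.

Apply \eqref{rot} to $\tilde U$ on $[t_*,t_*+\ell+1]$ and to $U$ on $[t_*,t_*+\ell+1-\tau]$. The increments of $\tilde m$ and $m$ coincide. By \eqref{small} and \eqref{sin}, both $\tilde E$ and $E$ equal $2\pi^2M/T_1^2+O(T_1^{-3}\log T_1)$ on these intervals. Therefore
\[
\Phi^*(T_1+\tau)-\Phi^*(T_1)\le\tau\Big(f(0)+\frac{2\pi^2M}{T_1^2}\Big)+O\Big(\frac{\log T_1}{T_1^3}\Big).
\]
Exchanging the two dates gives the reverse inequality. So the function $\Phi^*(T_1)-f(0)T_1+2\pi^2M/T_1$ changes by $O(T_1^{-3}\log T_1)$ over steps of length at most one. Summing these changes proves the theorem.
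\end{proof}

\section{A worked example}
Take $Q(c)=Q_0(c^{-\nu}-c_0^{-\nu})$ and any kernel as in Section \ref{model}. Let $f_0=A_1Q(c_1)$ be the daily cost of the critical contact rate. Then
\[
\lambda=\frac{\nu f_0}{1-\cR_0^{-\nu}},\qquad \kappa=\nu\lambda,\qquad M=\lambda(\nu\mu^2+\sigma^2).
\]
In the LAR model, by \eqref{wave}, the health cost of all infections after $T_1/2$ tends to the cost of $\nu\mu/(1-\cR_0^{-\nu})$ days of critical distancing. For $\nu=1$, $\cR_0=3$ and $\mu=5$ days, this is $7.5$ days, whatever the price of the vaccine and the duration of immunity.

If the vaccine is $300$ days away, the leading term of \eqref{cot} is about $0.90$ on day $75$ and $1.10$ on day $225$. These figures only illustrate the formula, since we have not evaluated the constants in the error terms.

\section{Some remarks}
\subsection{The condition on the distancing cost}
Condition \eqref{H} asks $f$ to lie strictly above its tangent at $0$. If $f$ falls below this tangent anywhere, the cotangent law fails for some kernel. So, apart from smoothness and borderline cases, no weaker condition works for all kernels.

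\begin{proposition}
Assume \eqref{c1}, let $\eps=0$, and keep $T-T_1$ fixed. Suppose that $\varphi(u^\circ)<0$ for some admissible $u^\circ$. Then there is an infectiousness $\beta_0$, with the same $c_1$, for which all optimal pairs satisfy $\int_0^{T_1}|\cR-1|\,dt\ge T_1/C$ when $T_1$ is large.
\end{proposition}
\begin{proof}
Give a small weight $a$ to $u^\circ$ and the weight $1-a$ to $-au^\circ/(1-a)-a^2$. The mean of these values is negative, and the mean of $f$ is $f(0)+a\varphi(u^\circ)+o(a)$. So there are admissible values $u_1<0<u_2$ and positive weights with $a_1+a_2=1$ such that
\[
a_1u_1+a_2u_2<0,\qquad \bar f:=a_1f(u_1)+a_2f(u_2)<f(0).
\]
Choose $\ell'\in(0,\ell)$ with $a_1u_1/\ell+a_2u_2/\ell'<0$. Take $\beta_0$ supported in $[\ell',\ell]$ and scaled to give $c_1$.

Use $u_1$ until time $a_1T_1$ and $u_2$ afterwards, without vaccination. The functions $e^{u_1t/\ell}$ and $e^{u_2t/\ell'}$ are supersolutions of the renewal equation in the first and second phase respectively. Comparison with them shows that the total incidence is bounded, so $\Phi^*\le\bar fT_1+C$. On the other hand, every optimal pair satisfies
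\[
\Phi^*\ge\int_0^{T_1}f(u)\,dt\ge f(0)T_1-C\int_0^{T_1}|\cR-1|\,dt .
\]
The two bounds give the claim.
\end{proof}

\subsection{The low attack rate hypothesis}
In regime (SIRS), Theorem \ref{main} shows that the optimal attack rate is $O(1/N)$, however long the wait. At leading order, the immunity acquired by infection affects \eqref{cot} and \eqref{sin} only by lowering the price of an infection from $A_0$ to $A_0-\lambda\bar B/N$. Note that $U_0$ and the weights are fixed while $N$ is large. We therefore describe a planner who acts early, and for whom infecting a sizeable share of the population costs far more than distancing for the duration of immunity. We have not determined the smallest $N$ for which the conclusions hold.

\subsection{Rationed vaccination}
Vaccination at the maximal rate $\delta$ was used only to prove \eqref{cont} when $T-T_1$ is unbounded. If $T-T_1$ is bounded, the proofs apply unchanged under any smaller cap on $v$.

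\section{Concluding remarks}
Under \eqref{c1} and \eqref{H}, and in the two regimes considered, the optimal strategy does keep the reproduction number near one during a long wait, as the LAR hypothesis anticipates. To leading order, its distance from one depends only on the mean generation time and on the calendar. The costs and the variance of the generation time set the level of incidence, but not its profile. The analysis relies on a known arrival date and on the absence of discounting. It remains open how the law changes when the date is random, and what replaces it when \eqref{H} fails.

\end{document}
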